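\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\cc}{\mathsf c}
\newcommand{\kk}{\mathsf k}
\newcommand{\nn}{\mathsf n}
\newcommand{\bg}{\bm g}
\newcommand{\bb}{\bm b}
\newcommand{\bh}{\bm h}
\newcommand{\bu}{\bm u}
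\newcommand{\eps}{\varepsilon}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[The sharp H\"older threshold for empirical transport maps]{A sharp dual H\"older central limit theorem for entropic and Brenier maps from log-concave inputs on convex bodies to arbitrary bounded outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sampling error of entropic and unregularized optimal transport maps when nothing is assumed about the output measure except that it is supported in a fixed ball. The input measure is known and has a positive, Lipschitz, log-concave density on a convex body in $\R^d$. The error is tested against $\alpha$-H\"older vector fields, $0<\alpha\le1$, that vanish on the boundary of the body. If $d<2+2\alpha$, we show that the empirical entropic map, centered at its population counterpart, is asymptotically linear and Gaussian at the rate $\sqrt n$, uniformly over all outputs and all regularization parameters $\eps\in[0,1]$. This covers the Brenier map, which may be discontinuous, and parameters that vanish at any speed. It also gives consistency of the bootstrap. If $d\ge2+2\alpha$, the central limit theorem fails for the Brenier map onto a dilation of the input, and the worst-case error is $n^{-(1+\alpha)/d}$ up to logarithms.
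\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $P$ be a known absolutely continuous distribution on $\R^d$, and let $Q$ be an unknown distribution, observed through an i.i.d.\ sample with empirical measure $\hat Q_n$. The Brenier map $T_Q^0$ from $P$ to $Q$ \cite{Bre91} serves as a multivariate quantile function of $Q$ \cite{CGHH17}. The entropic map $T_Q^\eps$ \cite{PN21} is its usual computational substitute. Inference on either map requires the limit law of $\sqrt n\,(T^\eps_{\hat Q_n}-T^\eps_Q)$.

Sadhu, Goldfeld and Kato \cite{SGK24a,SGK24b} found a suitable topology for this question: the map is regarded as a linear functional on $\alpha$-H\"older vector fields. For a fixed, finitely supported $Q$, they proved a central limit theorem in the dual space, first for $\eps=0$ and then for $\eps=\eps_n$ decaying sufficiently fast. Their constants depend on the number, the locations and the smallest mass of the atoms. It is therefore natural to ask whether the theorem is a feature of finite supports or a property of optimal transport itself.

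We answer this question for inputs with a positive, Lipschitz, log-concave density on a convex body, and for test fields that vanish on its boundary. The dual H\"older central limit theorem holds for \emph{every} compactly supported output if and only if
\[
\alpha>\frac d2-1 .
\]
Thus every $\alpha\in(0,1]$ is admissible for $d\le2$, and exactly the exponents $\alpha>1/2$ are admissible for $d=3$. The classical threshold for the empirical measure itself is $\alpha>d/2$. Passing to the transport map gains one full derivative, even when the map is discontinuous or the output is singular.

Above the threshold, we prove the expansion
\[
T^\eps_{\hat Q_n}-T^\eps_Q=\frac1n\sum_{i=1}^nI_Q^\eps(Y_i)+O(n^{-1/2-\delta})
\]
in expected dual norm, with constants that depend neither on $\eps\in[0,1]$ nor on the output in a given ball. The Gaussian limit is continuous in $(Q,\eps)$. Consequently the number of atoms may grow arbitrarily with $n$, the regularization may vanish at any speed, and the bootstrap is consistent. At and below the threshold we determine the worst-case rate up to logarithms.

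No elliptic regularity theory is available in this generality. Instead, we join $\hat Q_{2m}$ to $\hat Q_m$ by a continuous martingale of weights and apply It\^o's formula to the transport potential. Two estimates, both independent of the atoms and of $\eps$, control the resulting terms. The first is an $L^4$ bound for the linearized Sinkhorn iteration, which comes from convex geometry. The second is a weighted bound on the third derivative of the semidual objective.

\subsection{Literature review}
Besides \cite{SGK24a,SGK24b}, the closest results concern smooth Brenier maps. For $d\le3$, Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS26} prove a central limit theorem and bootstrap consistency for the empirical potential in Lebesgue spaces. They assume that the population potential is strongly convex and has H\"older third derivatives. Kono \cite{Kon26} obtains limit laws, bootstrap consistency and efficiency for scalar functionals of the map for $d\in\{2,3\}$, when both marginals have smooth positive densities on smooth convex domains. Pointwise limits for smoothed estimators on the torus appear in \cite{MBNW23}. For entropic maps, limit laws with fixed $\eps>0$ are given in \cite{GLN22,GKRS24}, and Mordant \cite{Mor24} treats certain decreasing sequences $\eps_n$ under regularity conditions.

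These works allow inputs that are not log-concave, and several allow test fields that do not vanish on the boundary. Our contribution is to remove all structure from the output and every rate condition from $\eps$, and to find the exact range of $\alpha$.

Several ideas in the proof have earlier sources. Pr\'ekopa's theorem \cite{Pre73} was applied to the entropic semidual by Delalande \cite{Del22}. Ruan \cite{Rua26}, following the cell calculus of \cite{OAI26}, uses log-concavity of Laguerre cell masses to prove Wasserstein stability of potentials; the identity \eqref{eq:bochner} below is an entropic form of that idea. The convex bodies in Lemma \ref{lem:geom} are variants of Macbeath regions \cite{BL88}, and the iteration in Lemma \ref{lem:heat} is modeled on Nash's argument \cite{Nas58}. The weight process is stochastic localization \cite{Eld13} on the discrete cube. Estimate \eqref{eq:W1} is a crude version, uniform in $\eps$, of the stability bounds in \cite{DM23}. Our lower bound is related to the polyhedral obstruction in \cite[Proposition 2.7]{GMS26}.

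\subsection{Organization}
Section \ref{sec:background} fixes the potentials and maps. Section \ref{sec:main} states the results, and Section \ref{sec:proofs} proves them.

\subsection{Notation}
We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, $B(x,r)$ for closed balls, and $\vee,\wedge$ for maximum and minimum. The polar of a set $C$ is $C^\circ$. For a signed measure $\mu$, $\|\mu\|_{\BL}$ is the supremum of $\int f\,d\mu$ over $1$-Lipschitz $f$ with $|f|\le1$. The constants $C,c>0$, and those implicit in $\lesssim$, depend only on $\alpha$ and on the data $\X,\rho,R$ of Assumption \ref{asp}.

\section{Background}\label{sec:background}

Let $P$ have a positive continuous density $\rho$ on a convex body $\X\subset\R^d$, that is, a compact convex set with nonempty interior. Let $\mathcal P$ be the set of probability measures on $\Y=B(0,R)$, with the weak topology. Let $\mathcal F$ be the set of $R$-Lipschitz functions on $\X$ with $P$-mean zero, with the uniform norm. Both sets are compact.

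\subsection{Optimal transport}
For $Q\in\mathcal P$, the coupling of $P$ and $Q$ that maximizes $\int x\cdot y\,d\pi$ is induced by a map $T_Q^0=\nabla\phi_Q^0$, with $\phi_Q^0\in\mathcal F$ convex \cite{Bre91}. By duality, $\phi^0_Q$ is the unique minimizer over $\mathcal F$ of $\int\phi^{*,0}\,dQ$, where
\[
\phi^{*,0}(y)=\max_{x\in\X}\{x\cdot y-\phi(x)\}.
\]

\subsection{Entropic optimal transport}
For $\eps>0$, let $\pi^\eps$ be the coupling that maximizes $\int x\cdot y\,d\pi-\eps D_{\mathsf{KL}}(\pi\|P\otimes Q)$. The entropic map is $T_Q^\eps(x)=\E_{\pi^\eps}[Y\mid X=x]$. It is the gradient of a convex function $\phi_Q^\eps$, which is the unique minimizer over $\mathcal F$ of $\int\phi^{*,\eps}\,dQ$, where
\[
\phi^{*,\eps}(y)=\eps\log\int e^{(x\cdot y-\phi(x))/\eps}\,dP(x);
\]
see \cite{Nut21,PN21}. For $\phi\in\mathcal F$ and $\eps\le1$, we have $0\le\phi^{*,0}-\phi^{*,\eps}\lesssim\eps\log(e/\eps)$ on $\Y$. The objective is thus jointly continuous in $(\phi,Q,\eps)$. Compactness and uniqueness imply that
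\begin{equation}\label{eq:cont}
(Q,\eps)\mapsto\phi_Q^\eps\quad\text{is continuous from }\Theta:=\mathcal P\times[0,1]\text{ to }\mathcal F .
\end{equation}

\section{Main results}\label{sec:main}

\begin{assumption}[Conditions on marginals]\label{asp}
(i) The input $P$ is supported on a convex body $\X\subset\R^d$, where its density $\rho$ is positive, Lipschitz and log-concave. (ii) The output is any probability measure on $\Y=B(0,R)$.
\end{assumption}

Uniform distributions on cubes and balls are admissible inputs, as are Gaussian distributions restricted to convex bodies.

Fix $\alpha\in(0,1]$. Let $\cC_0^\alpha$ be the space of $\alpha$-H\"older fields $\varphi:\X\to\R^d$ with $\varphi=0$ on $\partial\X$. Its norm is the sum of the uniform norm and the H\"older seminorm, and $\|\cdot\|_*$ denotes the dual norm. We identify an integrable field $W$ with the functional $\varphi\mapsto\int\varphi\cdot W\,dP$. The closure $\V$ of these functionals in $(\cC^\alpha_0)^*$ is a separable Banach space. Throughout, $\hat Q_n=n^{-1}\sum_{i\le n}\delta_{Y_i}$, where the $Y_i$ are i.i.d.\ with law $Q$ unless stated otherwise.

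\begin{theorem}[Linear expansion and central limit theorem]\label{thm:main}
Suppose that Assumption \ref{asp} holds and $d<2+2\alpha$. For every $(Q,\eps)\in\Theta$, there are a Bochner $Q$-integrable function $I_Q^\eps:\Y\to\V$ with mean zero and a centered Gaussian variable $\G_Q^\eps$ in $\V$, with
\[
\Var\G_Q^\eps(\varphi)=\int I_Q^\eps(y)(\varphi)^2\,dQ(y),\qquad\varphi\in\cC_0^\alpha,
\]
such that the following hold.
\begin{enumerate}
\item[(i)] For every bounded Borel $g$ with $\int g\,dQ=0$,
\[
\lim_{t\downarrow0}\frac{T^\eps_{(1+tg)Q}-T^\eps_Q}{t}=\int g\,I_Q^\eps\,dQ\quad\text{in }\V .
\]
\item[(ii)] There is $\delta=\delta(d,\alpha)>0$ such that, for all $n\ge1$,
\[
\sup_{(Q,\eps)\in\Theta}\E\Big\|T^\eps_{\hat Q_n}-T^\eps_Q-\frac1n\sum_{i=1}^nI^\eps_Q(Y_i)\Big\|_*\lesssim n^{-1/2-\delta}.
\]
\item[(iii)] If $(Q_n,\eps_n)\to(Q,\eps)$ in $\Theta$, and $\hat Q_n$ is the empirical measure of $n$ independent draws from $Q_n$, then
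\[
\sqrt n\,\big(T^{\eps_n}_{\hat Q_n}-T^{\eps_n}_{Q_n}\big)\stackrel d\to\G_Q^\eps\quad\text{in }\V .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Efficiency]
Part (i) determines $I_Q^\eps$ up to $Q$-null sets. It identifies $I_Q^\eps(\cdot)(\varphi)$ as the efficient influence function of $Q\mapsto\int\varphi\cdot T^\eps_Q\,dP$ in the nonparametric model. By part (ii), the plug-in estimator of each such functional is asymptotically efficient; see \cite[Section 25.3]{vdV98}.
\end{remark}

The condition $d<2+2\alpha$ cannot be relaxed, even to equality.

\begin{theorem}[Rates and failure beyond the threshold]\label{thm:sharp}
Suppose that Assumption \ref{asp} holds and $d\ge2+2\alpha$. Then
\[
n^{-(1+\alpha)/d}\lesssim\sup_{(Q,\eps)\in\Theta}\E\|T^\eps_{\hat Q_n}-T^\eps_Q\|_*\lesssim n^{-(1+\alpha)/d}\log^4(2n).
\]
Moreover, if $Q\in\mathcal P$ is the image of $P$ under a dilation $x\mapsto\lambda x$ with $\lambda>0$, then no subsequence of $\sqrt n\,(T^0_{\hat Q_n}-T^0_Q)$ is tight in $(\cC_0^\alpha)^*$.
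\end{theorem}

We record two statistical consequences of Theorem \ref{thm:main}.

\begin{corollary}[Vanishing regularization]\label{cor:eps}
In the setting of Theorem \ref{thm:main}, let $Q\in\mathcal P$ and let $\eps_n\to0$ at any speed. Then
$\sqrt n\,(T^{\eps_n}_{\hat Q_n}-T^{\eps_n}_Q)\stackrel d\to\G_Q^0$. The same limit holds with centering $T_Q^0$ if and only if $\|T^{\eps_n}_Q-T^0_Q\|_*=o(n^{-1/2})$.
\end{corollary}

Hence the choice of $\eps_n$ is constrained only by the deterministic approximation error. For finitely supported $Q$, that error is bounded in \cite[Corollary 1]{SGK24b}. We do not estimate it here.

\begin{corollary}[Uniformity and bootstrap]\label{cor:boot}
In the setting of Theorem \ref{thm:main}, let $\nu_n(Q,\eps)$ be the law of $\sqrt n\,(T^\eps_{\hat Q_n}-T^\eps_Q)$, and let $\nu(Q,\eps)$ be the law of $\G^\eps_Q$. Then $\nu$ is weakly continuous on $\Theta$, and $\sup_\Theta\|\nu_n-\nu\|_{\BL}\to0$. For every $Q\in\mathcal P$, the bootstrap laws $\nu_n(\hat Q_n,\eps)$ satisfy
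\[
\sup_{0\le\eps\le1}\|\nu_n(\hat Q_n,\eps)-\nu_n(Q,\eps)\|_{\BL}\to0\quad\text{almost surely.}
\]
\end{corollary}

\begin{remark}[Role of the hypotheses]
Log-concavity enters only through the positivity of the form $\sB$ in Section \ref{sec:third}. The condition $\varphi|_{\partial\X}=0$ enters the upper bounds only through Lemma \ref{lem:LP}. We leave open whether either hypothesis can be removed.
\end{remark}

\section{Proofs}\label{sec:proofs}

Set $\gamma=d/2$ if $d\ge3$, and $\gamma=1+\alpha/2$ if $d\le2$. Then $\gamma>1$ and $\gamma\ge d/2$. The condition $d<2+2\alpha$ is equivalent to $\gamma<1+\alpha$.

\subsection{Preliminaries}\label{sec:prelim}
In Sections \ref{sec:prelim}--\ref{sec:drift}, we take $\eps\in(0,1]$ and $Q=\sum_{i=1}^Nq_i\delta_{y_i}$ with all $q_i>0$. The sites $y_i\in\Y$ need not be distinct. For $w\in\R^N$, define
\[
\Phi(x,w)=\eps\log\sum_ie^{(x\cdot y_i+w_i)/\eps},\quad p_i=\partial_{w_i}\Phi,\quad\cK(w)=\int\Phi\,dP,\quad q_i(w)=\int p_i\,dP .
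\]
The map $w\mapsto q(w)=\nabla\cK(w)$ is a smooth diffeomorphism from $\R^N$ modulo constants onto the open simplex. We evaluate everything at a point where $q(w)=q$. There, $\phi_Q^\eps=\Phi-\cK(w)$.

Vectors in $\R^N$ are regarded as functions on $\{1,\dots,N\}$ with the probability measure $q$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $q$ or to $P$, according to the domain, and $L_0^2$ is the subspace of vectors with $q$-mean zero. Put
\begin{gather*}
Au=\sum_ip_iu_i,\qquad(A^*f)_i=q_i^{-1}\int fp_i\,dP,\qquad K=A^*A,\qquad\cL=\eps^{-1}(1-K),\\
\Gamma(u,u')=\eps^{-1}\{A(uu')-Au\,Au'\},\qquad\Gamma(u)=\Gamma(u,u),\qquad\cE(u)=\int\Gamma(u)\,dP=\langle u,\cL u\rangle .
\end{gather*}
The operators $A,A^*,K$ are Markov, preserve means, and contract every $L^p$ norm. The spectrum of $K$ lies in $[0,1]$. Hence
\begin{equation}\label{eq:LK}
\|\cL K^j\|_{2\to2}\le s_j^{-1},\qquad\text{where }s_j:=(j+1)\eps .
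\end{equation}
Writing $\partial_u$ for the derivative in $w$ along $u$, we have
\[
\partial_u\Phi=Au,\qquad\partial_u\partial_{u'}\Phi=\Gamma(u,u'),\qquad\partial_uq_i=q_i(\cL u)_i .
\]
In the variable $x$, we have $\nabla p_i=p_i(y_i-\nabla\Phi)/\eps$, and $\eps\nabla^2\Phi$ is the covariance matrix of the sites under $(p_i)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:grad}
(z\cdot\nabla Au)^2\le\Gamma(u)\,z^\top\nabla^2\Phi\,z,\qquad|\nabla Au|^2\le\Gamma(u)\Delta\Phi,\qquad\|\nabla Au\|_1\lesssim\cE(u)^{1/2}.
\end{equation}
The last bound uses $\int_\X\Delta\Phi\,dx\lesssim1$, which follows from $|\nabla\Phi|\le R$ and the divergence theorem.

\begin{lemma}\label{lem:geom}
We have $\Var_P(Au)\lesssim\cE(u)$. Moreover, for $t\in(0,1]$ there are a Markov kernel $\Pi_t$ and a function $\kk_t$ on $\X$ such that
\begin{enumerate}
\item[(i)] $\Pi_t(x,\cdot)\le\kk_t(x)P$, \ $\|\kk_t\|_2\lesssim t^{-d/2}$, \ and \ $\|\kk_t\|_\infty\lesssim t^{-d}$;
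\item[(ii)] $\|Au-\Pi_tAu\|_2^2\lesssim t\,\cE(u)$ for all $u$;
\item[(iii)] $p_i(x)\le\kk_\eps(x)q_i$ for all $i$ and $x\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=\nabla\Phi$, $\psi=\Phi^{*,0}$ and $D(x,y)=\Phi(x)+\psi(y)-x\cdot y$. On $\X\times\R^d$, the function $D$ is nonnegative and separately convex, and $D(x,T(x))=0$. For $x\in\X$, set
\[
E_x=\{y\in B(0,R+1):D(x,y)\le t\},\qquad M_x=\tfrac t2(E_x-E_x)^\circ,\qquad\Sigma_x=(x+M_x)\cap\X .
\]
The set $M_x$ is a symmetric convex body containing $B(0,t/(4R+4))$. We establish three further properties.

\emph{(a) Slow variation.} Let $z\in M_x$ and $x'=x+z\in\X$. Convexity of $D(x,\cdot)$ gives
\[
|z\cdot(y-T(x))|\le\tfrac12\{t\vee D(x,y)\},\qquad|y|\le R+1 .
\]
Also $D(x',y)=D(x,y)-z\cdot(y-T(x))+D(x',T(x))$. Taking $y=T(x')$ in these two relations yields
\begin{equation}\label{eq:breg}
D(x,T(x'))+D(x',T(x))=z\cdot(T(x')-T(x))\le t/2 .
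\end{equation}
They then give $D(x',\cdot)\le2t$ on $E_x$ and $D(x,\cdot)\le2t$ on $E_{x'}$. By convexity, each of $E_x,E_{x'}$ lies in a translate of twice the other. Thus $\frac12M_x\subset M_{x'}\subset2M_x$.

\emph{(b) The boundary.} Let $e$ be a unit vector and $a=\max_{x'\in\X}e\cdot(x'-x)$. Since $D(x,T(x)+\tau e)\le\tau a$ for $\tau\ge0$, the point $T(x)+\{1\wedge(t/a)\}e$ belongs to $E_x$. Therefore $e\cdot z\le(t\vee a)/2\le a+t/2$ for $z\in M_x$. As $e$ is arbitrary, $x+M_x\subset\X+B(0,t/2)$.

Fix a ball $B(x_0,a_0)\subset\X$ and a small constant $\lambda>0$, and put $\theta=\lambda t/(2a_0)$. By convexity, $(1-\theta)(x+\lambda M_x)+\theta x_0\subset\X$. For $\lambda$ small enough, this set also lies in $x+M_x$, because $M_x\supset B(0,t/(4R+4))$. Hence $\Sigma_x$ contains a translate of $cM_x$ whose center is within distance $Ct$ of $x$.

\emph{(c) Volumes.} By John's ellipsoid theorem, $\vol(S)\vol((S-S)^\circ)$ is bounded above and below by positive dimensional constants for every convex body $S$. In particular, $1/\vol(M_x)\lesssim t^{-d}\vol(E_x)$. Next,
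\[
\int_\X\vol(E_x)^2\,dx=2^d\vol\{(x,y,u):x\in\X,\ y\pm u\in E_x\}.
\]
Fix $y\in B(0,R+1)$ and let $S=\{x\in\X:D(x,y)\le t\}$. If $y\pm u\in E_x$, then $x\in S$ and $\psi(y+u)+\psi(y-u)-2\psi(y)\le2t$. Every $x'\in S$ satisfies $\psi(y\pm u)\ge\psi(y)-t\pm x'\cdot u$. It follows that $u\in4t(S-S)^\circ$. The set of admissible $(x,u)$ therefore has volume at most $Ct^d$. Integrating in $y$, we obtain
\[
\int_\X\vol(M_x)^{-2}\,dx\lesssim t^{-d}.
\]

Now let $\Pi_t(x,\cdot)$ be uniform on $\Sigma_x$, and set $\kk_t(x)=C/\vol(M_x)$ with $C$ large. Part (i) follows from (b) and (c). For $x+z\in\Sigma_x$, relations \eqref{eq:grad} and \eqref{eq:breg} give
\[
|Au(x+z)-Au(x)|^2\le z\cdot(T(x+z)-T(x))\int_0^1\Gamma(u)(x+\tau z)\,d\tau\le\frac t2\int_0^1\Gamma(u)(x+\tau z)\,d\tau .
\]
Divide by $\vol(\Sigma_x)$ and integrate in $(x,z)$. For fixed $\tau$, change variables to $(x',z)$ with $x'=x+\tau z$. By (a) and (b), $z\in2M_{x'}$ and $\vol(\Sigma_x)\gtrsim\vol(M_{x'})$. This proves (ii). The same computation over all pairs $x,x+z\in\X$ proves the variance bound.

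Finally, take $t=\eps$ and use
\[
\log p_i(x+z)-\log p_i(x)=\eps^{-1}\{z\cdot(y_i-T(x))-D(x+z,T(x))\}.
\]
By \eqref{eq:breg}, the average of the right side over the symmetric set found in (b) is at least $-C$. Jensen's inequality gives $q_i\gtrsim\vol(M_x)p_i(x)$, which is (iii).
\end{proof}

The variance bound shows that $K$ has norm at most $e^{-c\eps}$ on $L_0^2$. On that space, $\cL^{-1}=\eps\sum_{j\ge0}K^j$.

Bold letters denote finite families, such as $\bg=(g^a)_a$. Operators act componentwise, $|\bg|^2=\sum_a(g^a)^2$, and $\|\bg\|_p$ is the $L^p$ norm of $|\bg|$. Bilinear expressions in two families are summed over $a$. We say that $\bg$ has \emph{Bessel bound} $\mathfrak b$ if $\sum_a\langle g^a,u\rangle^2\le\mathfrak b\|u\|_2^2$ for all $u$.

\begin{lemma}\label{lem:heat}
\textup{(i)} If $\bg\subset L_0^2$ has Bessel bound $\mathfrak b$, then for all $j\ge0$,
\[
\|AK^j\bg\|_4^2\lesssim\mathfrak b\,s_j^{-d/2}e^{-cs_j}\lesssim\mathfrak b\,s_j^{-\gamma}.
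\]
\textup{(ii)} $\|\cL^{-1}g\|_p\lesssim\|g\|_p$ for all $g\in L^2_0$ and $1\le p\le\infty$.
\end{lemma}

\begin{proof}
(i). Assume $\mathfrak b=1$. The sequence $a_j=\|AK^j\bg\|_4$ is nonincreasing. The Bessel bound and Lemma \ref{lem:geom} give, pointwise,
\[
|A\bg|^2\le\sum_ip_i^2/q_i\le\kk_\eps,\qquad|\Pi_tAK^j\bg|^2\le\kk_t .
\]
In particular, $a_0\lesssim\eps^{-d/4}$. By Lemma \ref{lem:geom}(ii) and the spectral theorem, $(1-\Pi_t)AK^jA^*$ has norm at most $C(t/s_j)^{1/2}$ on $L^2(P)$. Its norm on $L^\infty(P)$ is at most $2$. Both bounds hold for vector-valued functions. Applying this operator to $AK^j\bg$ and using Riesz--Thorin interpolation, we get
\[
a_{2j+1}\le C(t/s_j)^{1/4}a_j+Ct^{-d/4}.
\]
Note that $s_{2j+1}=2s_j$. Choose $t=\lambda s_j$, with a constant $\lambda\le1$ such that $C\lambda^{1/4}2^{d/4}\le1/2$. By induction, $a_j\lesssim s_j^{-d/4}$ for the indices $j=2^l-1$ with $s_j\le1$. Let $j_*$ be the last such index, so that $s_{j_*}>1/2$. Monotonicity extends the bound to all $j\le j_*$.

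For larger $j$, note that $f\mapsto(AA^*)^lf-\int f\,dP$ has norm at most $e^{-cl\eps}$ on $L^2$ and at most $2$ on $L^\infty$. A second interpolation gives $a_{j_*+l}\lesssim e^{-cl\eps/2}$.

(ii). Let $\|g\|_1\le1$, and now put $a_j=\|AK^jg\|_2$. Lemma \ref{lem:geom} gives $a_0\lesssim\eps^{-d}$ and $a_{2j+1}\le C(t/s_j)^{1/2}a_j+Ct^{-d}$. The same induction yields $a_{j_*}\lesssim1$. Therefore $\|K^jg\|_1\lesssim e^{-cs_j}$ for all $j$, and summation proves the case $p=1$. Self-adjointness and interpolation give the other cases.
\end{proof}

Let $\tr_0$ denote the trace on $L_0^2$. Applying Lemma \ref{lem:heat}(i) to an orthonormal basis, and using monotonicity in $j$, we obtain
\begin{equation}\label{eq:trace}
\tr_0K^j\lesssim s_j^{-\gamma},\qquad j\ge1 .
\end{equation}

\subsection{The third derivative of the semidual}\label{sec:third}
Define $\cc(u,u')_i=q_i^{-1}\partial_u\partial_{u'}q_i$. Since $\sum_iq_i(w)=1$, we have $\cc(u,u')\in L_0^2$. The form $\langle u'',\cc(u,u')\rangle=\partial_u\partial_{u'}\partial_{u''}\cK$ is symmetric in its three arguments. Write
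\[
\cc(u,u')=\cL u\,\cL u'-\sB(u,u'),\qquad\sB(u,u')_i=-\partial_u\partial_{u'}\log q_i .
\]
The function $p_i(x,w)\rho(x)\mathbf 1_\X(x)$ is log-concave in $(x,w)$. Marginals of log-concave functions are log-concave \cite{Pre73}, so each form $\sB(\cdot,\cdot)_i$ is positive semidefinite. Direct differentiation shows that $\sB(u,u)_i$ equals $\eps^{-1}(A^*\Gamma(u))_i$ minus a variance. Thus
\begin{equation}\label{eq:bochner}
0\le\sB(u,u)\le\eps^{-2}K(u^2),\qquad\langle1,\sB(u,u)\rangle=\|\cL u\|_2^2 .
\end{equation}
For a vector or a family $\bb$, define $\nn(\bb)\ge0$ by
\[
\nn(\bb)^2=|\cL\bb|^2+\sB(\bb,\bb)=2|\cL\bb|^2-\cc(\bb,\bb).
\]
Then $\|\nn(\bb)\|_2=\sqrt2\|\cL\bb\|_2$, and $|\cc(u,u')|\le\nn(u)\nn(u')$ pointwise. By symmetry of the trilinear form,
\begin{equation}\label{eq:cubic}
|\langle u,\cc(\bb,\bb')\rangle|\le\sqrt2\,\|\cL u\|_2\,\big\||\bb|\,\nn(\bb')\big\|_2,\qquad
\|\cL^{-1}\cc(\bb,\bb')\|_2\le\sqrt2\,\big\||\bb|\,\nn(\bb')\big\|_2 .
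\end{equation}
The second inequality is the dual form of the first.

For $g\in L^2_0$, put $h=\cL^{-1}g$. Differentiating $q(w_t)=(1+tg)q$ at $t=0$ gives $\dot w=h$ and $\ddot w=-\cL^{-1}\cc(h,h)$, modulo constants. The first two derivatives of $\phi^\eps_{(1+tg)Q}$ at $t=0$ are therefore
\begin{equation}\label{eq:DH}
\sD g=Ah,\qquad\sH(g)=\Gamma(h)-\cE(h)-A\cL^{-1}\cc(h,h).
\end{equation}
We extend $\sD$ linearly by $\sD1=0$. Since $\|\cc(h,h)\|_1\le2\|g\|_2^2$, Lemma \ref{lem:heat}(ii) and \eqref{eq:grad} imply
\begin{equation}\label{eq:DHbounds}
\|\sD g\|_p\lesssim\|g\|_p,\qquad\|\nabla\sD g\|_1\lesssim\|g\|_2,\qquad\|\sH(g)\|_1\lesssim\|g\|_2^2 .
\end{equation}

\subsection{Drift and variance estimates}\label{sec:drift}
Suppose that $N=2m$. Call $\bg=(g^1,\dots,g^m)\subset L_0^2$ a \emph{halving family} if its members have disjoint supports and
\[
|g^a|\le2,\qquad\|g^a\|_1\le1/m,\qquad\|g^a\|_2^2\le1/m .
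\]
Such a family has Bessel bound $1/m$, and $|\bg|\le2$. Define
\[
r_m=m^{-1/(2\gamma)},\qquad\beta(s)=1\wedge(m^{-1/2}s^{-\gamma/2}),\qquad\beta_j=\beta(s_j).
\]
Lemma \ref{lem:heat} and \eqref{eq:trace} give
\begin{equation}\label{eq:beta}
\|AK^j\bg\|_4\lesssim\beta_j\quad(j\ge0),\qquad\|K^j\bg\|_4\lesssim\beta_j,\quad\tr_0K^j\lesssim m\beta_j^2\quad(j\ge1).
\end{equation}
Because $\gamma>1$, comparison with integrals gives
\begin{equation}\label{eq:sums}
\eps\sum_{j\ge0}\beta_j^2\lesssim r_m^2,\qquad\eps\sum_{j\ge0}\beta_js_j^{-1/2}\lesssim r_m .
\end{equation}

Summing \eqref{eq:DHbounds} over a halving family gives only $\|\sum_a\sH(g^a)\|_1\lesssim1$. The next lemma captures the cancellation in this sum.

\begin{lemma}\label{lem:drift}
For a halving family, $\sH(\bg):=\sum_a\sH(g^a)$ has a decomposition
\[
\sH(\bg)=H'+A\vartheta,\qquad\|H'\|_1\lesssim r_m^2,\qquad\|\vartheta\|_2\lesssim\eps\beta(\eps).
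\]
In addition, $\|\sH(\bg)\|_1\lesssim\eps^{-d-2}/m$.
\end{lemma}

\begin{proof}
Since $\sH(\bg)$ has mean zero, it suffices to find the decomposition modulo constants and then center both parts. Write
\[
\cL^{-1}\bg=\eps\bg+\bh,\qquad\bh=\eps\sum_{j\ge1}\bb_j,\qquad\bb_j=K^j\bg .
\]
We expand the quadratic expression \eqref{eq:DH} accordingly.

\emph{Terms quadratic in $\bh$.} First,
\[
\|\Gamma(\bh)\|_1=\eps\sum_{j\ge2}\langle\bg,K^j\bg\rangle\le\frac\eps m\sum_{j\ge2}\tr_0K^j\lesssim r_m^2 .
\]
To treat $\cc(\bh,\bh)$, introduce the weights $\omega_j=K^{\lfloor j/2\rfloor}(|\bb_{\lceil j/2\rceil}|^2)$ for $j\ge1$. By Jensen's inequality, \eqref{eq:LK} and \eqref{eq:beta},
\[
|\bb_j|^2\le\omega_j\le4,\qquad\|\omega_j\|_2\lesssim\beta_j^2,\qquad\|\cL\omega_j\|_2\lesssim\beta_j^2/s_j .
\]
For $1\le j\le l$, we claim that
\[
\langle\omega_j,|\cL\bb_l|^2\rangle\lesssim\beta_j^2\beta_l^2/s_l^2 .
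\]
If $\beta_l=1$, then $\beta_j=1$, and the claim follows from $\omega_j\le4$ and \eqref{eq:LK}. Otherwise, apply Lemma \ref{lem:heat}(i) to $\cL K^{\lfloor l/2\rfloor}\bg$, which has Bessel bound $C/(ms_l^2)$. This gives $\|\cL\bb_l\|_4\lesssim\beta_l/s_l$, and Cauchy--Schwarz proves the claim.

Let $J_{jl}=\langle\omega_j,\nn(\bb_l)^2\rangle$. The first inequality in \eqref{eq:cubic}, with $u=\omega_j$, gives
\[
J_{jl}=2\langle\omega_j,|\cL\bb_l|^2\rangle-\langle\omega_j,\cc(\bb_l,\bb_l)\rangle\lesssim\frac{\beta_j^2\beta_l^2}{s_l^2}+\frac{\beta_j^2}{s_j}J_{ll}^{1/2}.
\]
Taking $j=l$ shows that $J_{ll}\lesssim\beta_l^4/s_l^2$. Substituting back gives $J_{jl}\lesssim\beta_j^2\beta_l^2/(s_js_l)$. The second inequality in \eqref{eq:cubic} and \eqref{eq:sums} now yield
\[
\|\cL^{-1}\cc(\bh,\bh)\|_2\lesssim\eps^2\sum_{1\le j\le l}J_{jl}^{1/2}\lesssim r_m^2 .
\]
We assign both quadratic terms to $H'$.

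\emph{Cross terms.} Since $\cL\bh=K\bg$ and $|\bg|\le2$, inequality \eqref{eq:cubic} gives $\|\cL^{-1}\cc(\eps\bg,\bh)\|_2\lesssim\eps\beta(\eps)$. We assign this term to $\vartheta$.

For the other cross term, let $\kappa_j$ be the diagonal of the kernel, with respect to $q$, of $K^j$ restricted to $L_0^2$. The kernel is positive semidefinite, so $|K^jg^a|\le\sqrt{\kappa_j}\,\langle|g^a|,\sqrt{\kappa_j}\rangle$. Hence
\[
\|\Gamma(\eps g^a,K^jg^a)\|_1\le\big\langle|g^a|,\,|K^jg^a|+K|K^jg^a|\big\rangle\le2\|g^a\|_1\langle|g^a|,\kappa_j+K\kappa_j\rangle .
\]
As $\langle1,\kappa_j\rangle=\tr_0K^j$, summation over $a$ and $j$ gives $\|\Gamma(\eps\bg,\bh)\|_1\lesssim r_m^2$. This term goes to $H'$.

\emph{Terms quadratic in $\bg$.} We have $\Gamma(\eps\bg)=\eps A|\bg|^2-\eps|A\bg|^2$. The second summand has $L^1$ norm at most $C\eps\beta_0^2\lesssim r_m^2$, and goes to $H'$. What remains is $A\vartheta_0$, with
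\[
\vartheta_0=\eps|\bg|^2-\eps^2\cL^{-1}\cc(\bg,\bg).
\]
Use symmetry of the trilinear form and $\eps\cL\bg=\bg-K\bg$. The leading terms cancel, and for every $u$,
\[
\langle\cL u,\vartheta_0\rangle=\eps\sum_a\langle\cL u,g^aKg^a\rangle+\eps^2\sum_a\langle g^a,\sB(u,g^a)\rangle .
\]
The first term is at most $2\eps\|\cL u\|_2\|K\bg\|_2$ in absolute value. By \eqref{eq:bochner}, Cauchy--Schwarz and disjointness of the supports, the second is at most
\[
\eps\|\cL u\|_2\Big(\sum_a\big\langle(g^a)^2,K((g^a)^2)\big\rangle\Big)^{1/2}\le2\eps\|\cL u\|_2\Big(\frac{1+\tr_0K}m\Big)^{1/2}.
\]
Here we used that the vectors $(g^a)^2$ are orthogonal, with squared norms at most $4/m$. Since $\cL u$ ranges over $L_0^2$, the centered version of $\vartheta_0$ has norm at most $C\eps\beta(\eps)$. This completes the decomposition.

\emph{The last assertion.} Let $|f|\le1$ have $P$-mean zero. Set $v=\cL^{-1}A^*f$ and
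\[
\zeta_i(x)=f(x)-\eps^{-1}(v_i-Av(x)).
\]
Then $|\zeta_i|\lesssim1/\eps$ and $\int\zeta_ip_i\,dP=0$ for every $i$. The third derivative of $\Phi$ in $w$ is $\eps^{-2}$ times a third central moment under $(p_i)$. Thus, for $h=\cL^{-1}g^a$,
\[
\langle f,\sH(g^a)\rangle=\frac1\eps\sum_i\int\zeta_i(h_i-Ah)^2p_i\,dP=\frac1\eps\sum_i\int\zeta_i\,Ah\,(Ah-2h_i)\,p_i\,dP .
\]
Lemmas \ref{lem:geom} and \ref{lem:heat} give $\|h\|_1\lesssim1/m$ and $\|Ah\|_\infty\lesssim\eps^{-d}/m$. The last display is therefore $O(\eps^{-d-2}m^{-2})$. Summing over $a$ finishes the proof.
\end{proof}

We next measure maps at a spatial scale $r\in(0,1]$. Fix a smooth, even probability density $\eta$ supported in $B(0,1)$. Like every nonnegative smooth function of compact support, it satisfies $\eta^2+|\nabla\eta|^2\lesssim\eta$. Let $\eta_r=r^{-d}\eta(\cdot/r)$ and $\X_r=\{x:B(x,r)\subset\X\}$. For $u\in L^1(P)$, define on $\X_r$
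\[
Z_ru=(\eta_r*\nabla u,\ r\,\eta_r*\Delta u),\qquad\Omega_r(u)=\int_{\X_r}|\eta_r*\nabla u|\,dx,
\]
where the derivatives fall on $\eta_r$. Young's inequality gives
\begin{equation}\label{eq:young}
\|Z_ru\|_{L^p(\X_r)}\lesssim(r^{-1}\|u\|_p)\wedge\|\nabla u\|_p .
\end{equation}

\begin{lemma}\label{lem:var}
For any $N$, if $\bg\subset L_0^2$ has Bessel bound $\mathfrak b$, then
\[
\Big(\int_{\X_r}\frac{|Z_r\sD\bg|^2}{1+\eta_r*\Delta\Phi}\,dx\Big)^{1/2}\lesssim\frac\eps r\sum_{j:\,s_j\le r^2}\|AK^j\bg\|_2+\mathfrak b^{1/2}r^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Split the series $\sD\bg=\eps\sum_jAK^j\bg$ at $l=\lfloor r^2/\eps\rfloor$. By \eqref{eq:young}, the terms with $j<l$ contribute the first summand.

For the remaining terms, we use the following consequence of Cauchy--Schwarz and $\eta^2+|\nabla\eta|^2\lesssim\eta$. If $|\nabla\bu|^2\le\Lambda\,\Delta\Phi$ on $\X$, then
\[
|Z_r\bu(x)|^2\lesssim(\eta_r*\Delta\Phi)(x)\ r^{-d}\int_{B(x,r)}\Lambda .
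\]
Such a family contributes at most $C\|\Lambda\|_1^{1/2}$.

Let $l'=l\vee1$, so that $l'\eps\ge r^2/2$. For $\bu=A\cL^{-1}K^{l'}\bg$, inequality \eqref{eq:grad} allows $\Lambda=\Gamma(\cL^{-1}K^{l'}\bg)$. By \eqref{eq:trace},
\[
\|\Lambda\|_1=\eps\sum_{j\ge2l'}\langle\bg,K^j\bg\rangle\le\mathfrak b\,\eps\sum_{j\ge2l'}\tr_0K^j\lesssim\mathfrak b\,r^{2-2\gamma}.
\]
If $l=0$, the term $\bu=\eps A\bg$ is still left. The Bessel bound and Lemma \ref{lem:geom}(iii) give
\[
|\nabla\bu|^2\le\mathfrak b\,\eps^2\sum_i|\nabla p_i|^2/q_i\le\mathfrak b\,\eps\,\kk_\eps\,\Delta\Phi .
\]
In this case $\eps>r^2$, so $\eps\|\kk_\eps\|_1\lesssim\eps^{1-\gamma}\le r^{2-2\gamma}$.
\end{proof}

\subsection{Linearization at a general output}

\begin{lemma}\label{lem:general}
For all $Q,Q'\in\mathcal P$ and $\eps\in[0,1]$,
\begin{equation}\label{eq:W1}
\|\phi_Q^\eps-\phi_{Q'}^\eps\|_1\lesssim\|Q-Q'\|_{\mathrm{TV}}\wedge\|Q-Q'\|_{\BL}^{1/3}.
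\end{equation}
For bounded $g$ and $\bar g=g-\int g\,dQ$, the limit
\[
\sD_Q^\eps g=\lim_{t\downarrow0}t^{-1}(\phi^\eps_{(1+t\bar g)Q}-\phi^\eps_Q)
\]
exists in $L^1(P)$. It is linear in $g$, and $\|\sD_Q^\eps g\|_p\lesssim\|g\|_{L^p(Q)}$ for $1\le p\le\infty$. For $|g|\le1$, it depends continuously on $(Q,gQ,\eps)$, with the weak topology on measures. For $|g|,|g'|\le1$,
\begin{equation}\label{eq:Dholder}
\|\sD_Q^\eps g-\sD_{Q'}^\eps g'\|_1\lesssim\big(\|Q-Q'\|_{\BL}+\|gQ-g'Q'\|_{\BL}\big)^{1/6}.
\end{equation}
\end{lemma}

\begin{proof}
We use the following discretization. Take finite Borel partitions of $\Y$ with mesh tending to zero. Move the mass of each cell to one of its points, replace $g$ by its $Q$-averages on the cells, and replace $\eps$ by $\eps\vee k^{-1}$ at the $k$th stage. The resulting triples $(Q_k,g_kQ_k,\eps_k)$ converge to $(Q,gQ,\eps)$. Averaging preserves means and Bessel bounds, and contracts $L^p$ norms and total variation.

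By \eqref{eq:cont}, it is enough to prove \eqref{eq:W1} for finite supports and $\eps>0$. The total variation bound follows by integrating the first inequality of \eqref{eq:DHbounds}, with $p=1$, along the segment from $Q$ to $Q'$.

For the other bound, suppose first that the two measures have the same weights $q$, and sites with $|y_i-y_i'|\le\tau$. Their functions $\Phi,\Phi'$ differ by at most $C\tau$ on $\X\times\R^N$. Let $w,w'$ be the respective optimizers, and let $w_s=w+s(w'-w)$. Optimality of $w'$ and Taylor's formula at $w$ give
\[
\int_0^1(1-s)\,\cE_{w_s}(w'-w)\,ds=\cK(w')-\cK(w)-q\cdot(w'-w)\lesssim\tau .
\]
The variance bound of Lemma \ref{lem:geom} holds at every $w_s$. Thus $\Phi(\cdot,w_{1/2})-\Phi(\cdot,w)$ has standard deviation $O(\sqrt\tau)$ under $P$. By symmetry, so does $\Phi'(\cdot,w_{1/2})-\Phi'(\cdot,w')$. Hence $\|\phi_Q^\eps-\phi^\eps_{Q'}\|_1\lesssim\sqrt\tau+\tau$.

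In general, there is a coupling of $Q,Q'$ with mean displacement at most $C\|Q-Q'\|_{\BL}$. Apply the last estimate to its displacements of length at most $\tau$, and the total variation bound to the others. This gives the bound $C(\sqrt\tau+\tau+\|Q-Q'\|_{\BL}/\tau)$. The choice $\tau=\|Q-Q'\|_{\BL}^{2/3}$ proves \eqref{eq:W1}.

Let $F_t$ denote the difference quotient in the statement, for $|g|\le1$ and $0<t\le1/4$. For finite supports and $\eps>0$, \eqref{eq:DHbounds} implies
\begin{equation}\label{eq:quot}
\|F_t-F_{t'}\|_1\lesssim t+t',\qquad\sup_r\Omega_r(F_t)\lesssim1 .
\end{equation}
By \eqref{eq:cont}, $F_t$ is continuous in $(Q,gQ,\eps)$, so \eqref{eq:quot} holds in general. Thus $F_t$ converges uniformly in these data, and its limit is continuous. Linearity and the $L^p$ bounds pass to the limit along the discretization. Finally, let $\Delta$ be the sum in parentheses in \eqref{eq:Dholder}. By \eqref{eq:W1} and \eqref{eq:quot}, the left side is at most $C(t+\Delta^{1/3}/t)$. Take $t=\Delta^{1/6}\wedge\frac14$.
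\end{proof}

Fix a function $f$ on $\X$ with $|f|\le1$, and let $v=v_Q^\eps=(\sD_Q^\eps)^*f$. This function has $Q$-mean zero, and we choose a Borel version with $|v|\lesssim1$ everywhere. We need two continuity properties.

First, let $(Q_n,\eps_n)\to(Q,\eps)$, and write $v_n$ and $\sD_n$ for the corresponding objects. Testing against continuous $g$ in Lemma \ref{lem:general} shows that $v_nQ_n\to vQ$ weakly. Applying the lemma again, with $g=v_n$, gives
\begin{equation}\label{eq:varcont}
\int v_n^2\,dQ_n=\langle f,\sD_nv_n\rangle\to\langle f,\sD_Q^\eps v\rangle=\int v^2\,dQ .
\end{equation}
In particular, $v_Q^\eps\to v_Q^0$ in $L^2(Q)$ as $\eps\downarrow0$.

Second, let $v'=v_{Q'}^\eps$ and $\Delta=\|Q'-Q\|_{\BL}+\|vQ'-vQ\|_{\BL}$. Testing \eqref{eq:Dholder} against Lipschitz functions gives $\|v'Q'-vQ\|_{\BL}\lesssim\Delta^{1/6}$. Now apply \eqref{eq:Dholder} with $g'=v'-2v$ and $g=-v$, after rescaling. This yields
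\begin{equation}\label{eq:vclose}
\int(v'-v)^2\,dQ'=\langle f,\sD_{Q'}^\eps(v'-2v)\rangle+\int v^2\,dQ'\le\int v^2\,d(Q'-Q)+C\Delta^{1/36}.
\end{equation}

\subsection{Halving the sample}
We shall use the standard mollification bound
\begin{equation}\label{eq:BV}
\int_\X|W|\,dx\le\int_{\X_r}|\eta_r*W|\,dx+Cr\big(\|W\|_\infty+|DW|(\operatorname{int}\X)\big)
\end{equation}
for bounded fields $W$ of bounded variation. If $W$ is the gradient of an $R$-Lipschitz convex function, the quantity in parentheses is $O(1)$.

\begin{proposition}\label{prop:half}
Let $(Q,\eps)\in\Theta$ and $m\ge1$. Put $u_m=\phi^\eps_{\hat Q_m}-\phi^\eps_{\hat Q_{2m}}$, $L=2\log(2m)$ and $\gamma'=\gamma\wedge2$.
\begin{enumerate}
\item[(i)] For $r\in(0,1]$, \ $\E\,\Omega_r(u_m)\lesssim L^3r_m\{1\wedge(r_m/r)^{\gamma'-1}\}$.
\item[(ii)] If $\gamma<2$, there is $\delta_0=\delta_0(d,\gamma)>0$ such that, for $|f|\le1$ and $v=(\sD_Q^\eps)^*f$,
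\[
\E\Big|\langle f,u_m\rangle-\int v\,d(\hat Q_m-\hat Q_{2m})\Big|\lesssim m^{-1/2-\delta_0}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:cont} and the consequence of \eqref{eq:varcont} noted above, we may assume $\eps>0$. Let $W_1,\dots,W_m$ be independent Brownian motions, independent of the sample, and solve
\[
d\xi_a=(1-\xi_a^2)\,dW_a,\qquad\xi_a(0)=0 .
\]
Since $d\operatorname{artanh}\xi_a=dW_a+\xi_a\,dt$, the solution stays in $(-1,1)$ at all finite times. It\^o's formula gives $\E(1-\xi_a(t)^2)^{1/2}=e^{-t/2}$. Hence the martingale $\xi_a$ converges to a random sign, and
\[
\E|\xi_a(\infty)-\xi_a(t)|=\E(1-\xi_a(t)^2)\le e^{-t/2}.
\]
Define
\[
Q_t=\frac1{2m}\sum_{a=1}^m\big\{(1+\xi_a(t))\delta_{Y_a}+(1-\xi_a(t))\delta_{Y_{m+a}}\big\},\qquad\phi_t=\phi^\eps_{Q_t}.
\]
By exchangeability, $(Q_0,Q_\infty)$ has the law of $(\hat Q_{2m},\hat Q_m)$. By \eqref{eq:W1},
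\begin{equation}\label{eq:tail}
\E\|\phi_\infty-\phi_L\|_1\lesssim\E\|Q_\infty-Q_L\|_{\mathrm{TV}}\lesssim1/m .
\end{equation}
The weights of $Q_t$ satisfy $dq=\sum_aq\,g_t^a\,dW_a$, where
\[
g_t^a=(1-\xi_a)\mathbf 1_{\{a\}}-(1+\xi_a)\mathbf 1_{\{m+a\}}.
\]
These vectors have mean zero, and $\|g^a_t\|_1=\|g_t^a\|_2^2=(1-\xi_a^2)/m$. They form a halving family. With $\sD_t,\sH_t$ evaluated at $Q_t$, It\^o's formula reads
\begin{equation}\label{eq:ito}
d\phi_t=\sum_a\sD_tg_t^a\,dW_a+\tfrac12\sH_t(\bg_t)\,dt .
\end{equation}

(i). Suppose first that $r\ge r_m$, and set
\[
\sigma=\frac1r\int_0^{r^2}\beta(s)\,ds+m^{-1/2}r^{1-\gamma}.
\]
Direct integration, using $m^{-1/2}=r_m^\gamma$, gives $\sigma\lesssim Lr(r_m/r)^{\gamma'}$. Lemma \ref{lem:var} and \eqref{eq:beta} show that
\[
\int_{\X_r}\frac{|Z_r\sD_t\bg_t|^2}{1+\eta_r*\Delta\phi_t}\,dx\lesssim\sigma^2 .
\]
By \eqref{eq:grad}, $\|\nabla A\vartheta\|_1\lesssim\eps^{-1/2}\|\vartheta\|_2$. Hence Lemma \ref{lem:drift} and \eqref{eq:young} give
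\[
\int_{\X_r}|Z_r\sH_t(\bg_t)|\,dx\lesssim\frac{r_m^2}r+(r^{-1}\wedge\eps^{-1/2})\,\eps\beta(\eps)\lesssim\sigma .
\]
For the last inequality, note that $\beta=1$ on $(0,r_m^2]$. Also, $\eps\beta(\eps)\le\int_0^{r^2}\beta$ if $\eps\le r^2$, while $\eps^{1/2}\beta(\eps)\le m^{-1/2}r^{1-\gamma}$ if $\eps>r^2$.

Consider the finite quantity
\[
\Xi=\E\int_{\X_r}\sup_{t\le L}|Z_r(\phi_t-\phi_0)|\,dx .
\]
The last coordinate of $Z_r$ controls the weight in the variance estimate:
\[
\E\int_{\X_r}\sup_{t\le L}(1+\eta_r*\Delta\phi_t)\,dx\lesssim1+\Xi/r .
\]
Apply $Z_r$ to \eqref{eq:ito}. Use the Burkholder--Davis--Gundy inequality with exponent one at each $x$, and then Cauchy--Schwarz in $x$ and in the expectation. We obtain
\[
\Xi\lesssim L\sigma+(1+\Xi/r)^{1/2}(L\sigma^2)^{1/2}.
\]
Therefore $\Xi\lesssim L\sigma+L\sigma^2/r\lesssim L^3r(r_m/r)^{\gamma'}$. By \eqref{eq:tail} and \eqref{eq:young}, the time interval $[L,\infty]$ contributes at most $C/(mr)\le Cr_m^2/r$. This proves (i) for $r\ge r_m$.

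For $r<r_m$, use $\Omega_r(u_m)\lesssim\|\nabla u_m\|_1\lesssim\Omega_{r_m}(u_m)+r_m$, which follows from \eqref{eq:BV}.

(ii). Let $v_t=\sD_t^*f$. The martingale part of $\langle f,\phi_t\rangle-\int v\,dQ_t$ has quadratic variation rate
\[
\sum_a\langle v_t-v,g_t^a\rangle^2\le\frac1m\int(v_t-v)^2\,dQ_t .
\]
The weights of $Q_t$ are independent of the sample, and their squares sum to at most $1/m$. In particular, $\E Q_t=Q$. Partition $\Y$ into $O(\tau^{-d})$ cells of diameter at most $\tau$, and bound the variance on each cell. With $\tau=m^{-1/(d+2)}$, this gives
\[
\E\|Q_t-Q\|_{\BL}+\E\|vQ_t-vQ\|_{\BL}\lesssim\tau+\tau^{-d/2}m^{-1/2}\lesssim m^{-1/(d+2)}.
\]
By \eqref{eq:vclose} and Jensen's inequality, the martingale part at time $L$ has second moment at most $CLm^{-1-1/(36(d+2))}$.

By Lemma \ref{lem:drift}, the drift is bounded by a constant times
\[
\big(m^{-1/\gamma}+\eps^{1-\gamma/2}m^{-1/2}\big)\wedge\big(\eps^{-d-2}m^{-1}\big).
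\]
Use the first expression when $\eps\le m^{-1/(4(d+2))}$, and the second otherwise. Since $\gamma<2$, both are $O(m^{-1/2-\delta_1})$ in their respective ranges, for some $\delta_1(d,\gamma)>0$. Integration over $[0,L]$ and \eqref{eq:tail} complete the proof.
\end{proof}

It remains to relate the quantities $\Omega_r$ to the dual H\"older norm.

\begin{lemma}\label{lem:LP}
There are compact linear operators $\nabla_\ell:L^2(P)\to\V$, $\ell\ge0$, such that
\[
\|\nabla_\ell u\|_*\lesssim2^{-\ell\alpha}\,\Omega_{2^{-\ell}}(u),
\]
and $\nabla u=\sum_\ell\nabla_\ell u$ for every Lipschitz $u$.
\end{lemma}

\begin{proof}
Let $\varphi$ be in the unit ball of $\cC_0^\alpha$. Extended by zero, $\Psi=\rho\varphi$ has $\alpha$-H\"older norm $O(1)$ on $\R^d$. Put $\eta^\ell=\eta_{2^{-\ell}}$ and $\Psi_\ell=\Psi\mathbf 1_{\X_{4\cdot2^{-\ell}}}$. Then $\|\Psi-\Psi_\ell\|_\infty\lesssim2^{-\ell\alpha}$, and $\eta^\ell*\eta^\ell*\Psi_\ell\to\Psi$ uniformly. The increments of this sequence are
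\[
\eta^{\ell+1}*\big[\eta^{\ell+1}*(\Psi_{\ell+1}-\Psi_\ell)\big]+(\eta^{\ell+1}+\eta^\ell)*\big[(\eta^{\ell+1}-\eta^\ell)*\Psi_\ell\big].
\]
Both bracketed fields are $O(2^{-\ell\alpha})$ and vanish outside $\X_{2^{-\ell}}$. Collecting terms gives $\Psi=\sum_\ell\eta^\ell*\varphi_\ell$. Here $\varphi_\ell$ is linear in $\varphi$, vanishes outside $\X_{2^{-\ell}}$, and is $O(2^{-\ell\alpha})$.

Define
\[
(\nabla_\ell u)(\varphi)=\int\varphi_\ell\cdot(\eta^\ell*\nabla u)\,dx .
\]
This functional is represented by a bounded field, and it has the stated properties. Compactness follows from the Arzel\`a--Ascoli theorem applied to $\eta^\ell*\nabla u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Here $1<\gamma<1+\alpha\le2$. We proceed in three steps.

\medskip
\textbf{Step 1.} We construct $I_Q^\eps$ and $\G_Q^\eps$, and prove (i). Suppose first that $Q$ is finitely supported and $\eps>0$. For a family with Bessel bound $1$, Lemmas \ref{lem:heat} and \ref{lem:var} and Cauchy--Schwarz give
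\[
\|\sD\bg\|_2\lesssim\eps\sum_js_j^{-d/4}e^{-cs_j/2}\lesssim1,\qquad\int_{\X_r}|\eta_r*\nabla\sD\bg|\,dx\lesssim r^{1-\gamma}.
\]
By Lemma \ref{lem:general}, the discretization in its proof, and Fatou's lemma, both bounds extend to every $(Q,\eps)\in\Theta$ and every finite orthonormal family of bounded functions in $L^2(Q)$.

Let the family increase to an orthonormal basis. The first bound shows that $\sD_Q^\eps:L^2(Q)\to L^2(P)$ is Hilbert--Schmidt. Write $\sD_Q^\eps g=\int g(y)\sG(y)\,dQ(y)$, with $\sG(y)\in L^2(P)$. The kernel $\sG$ has $Q$-mean zero, and
\begin{equation}\label{eq:kernel}
\int\|\sG(y)\|_2^2\,dQ(y)\lesssim1,\qquad\int_{\X_r}\Big(\int|\eta_r*\nabla\sG(y)|^2\,dQ(y)\Big)^{1/2}dx\lesssim r^{1-\gamma}.
\end{equation}
Let $S_n=n^{-1/2}\sum_{i\le n}\sG(Y_i)$. Let $S$ be the centered Gaussian variable in $L^2(P)$ with the same covariance. By \eqref{eq:kernel},
\begin{equation}\label{eq:Sbound}
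\E\,\Omega_r(S_n)+\E\,\Omega_r(S)\lesssim r^{1-\gamma}\quad\text{for all }n\ge1 .
\end{equation}
Since $1+\alpha>\gamma$, the series
\[
I_Q^\eps(y)=\sum_\ell\nabla_\ell\sG(y),\qquad\G_Q^\eps=\sum_\ell\nabla_\ell S
\]
converge absolutely in mean. After evaluation at any $\varphi$, they also converge in mean square, by \eqref{eq:kernel} and Minkowski's inequality. This proves the variance formula.

For (i), we may assume $|g|\le1$. Lemma \ref{lem:general} gives $\nabla_\ell F_t\to\nabla_\ell\sD_Q^\eps g$ for each $\ell$, while \eqref{eq:quot} gives $\|\nabla_\ell F_t\|_*\lesssim2^{-\ell\alpha}$. Dominated convergence in $\ell$ proves (i).

\medskip
\textbf{Step 2.} We prove (ii). By \eqref{eq:cont} and almost sure weak convergence of empirical measures,
\begin{equation}\label{eq:telescope}
U_n:=\phi^\eps_{\hat Q_n}-\phi_Q^\eps=\sum_{k\ge0}u_{2^kn}\quad\text{uniformly on }\X,\text{ almost surely.}
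\end{equation}
Set $V_n=\sqrt n\,U_n-S_n$. The bound in Proposition \ref{prop:half}(i) is at most $CL^3m^{-1/2}r^{1-\gamma}$ for every $r$. Summing over $m=2^kn$ and using \eqref{eq:Sbound}, we find
\[
\E\,\Omega_r(V_n)\lesssim r^{1-\gamma}\log^3(2n).
\]
Summing Proposition \ref{prop:half}(ii) in the same way gives $\E|\langle f,V_n\rangle|\lesssim\|f\|_\infty n^{-\delta_0}$. Each coordinate of $\eta_r*\nabla V_n(x)$ has the form $\langle f,V_n\rangle$ with $\|f\|_\infty\lesssim r^{-d-1}$. Hence also
\[
\E\,\Omega_r(V_n)\lesssim r^{-d-1}n^{-\delta_0}.
\]
Take the geometric mean of these two bounds, with weight $\theta=(1+\alpha-\gamma)/(2(d+2))$ on the second. Lemma \ref{lem:LP} gives
\[
\E\Big\|\sum_\ell\nabla_\ell V_n\Big\|_*\lesssim n^{-\theta\delta_0}\log^3(2n)\sum_\ell2^{-\ell(1+\alpha-\gamma)/2}.
\]
This proves (ii), with $\delta=\theta\delta_0/2$.

\medskip
\textbf{Step 3.} We prove (iii). Now form $S_n$ from the kernel at $(Q_n,\eps_n)$ and a sample from $Q_n$, and form $S$ at $(Q,\eps)$. By (ii), it suffices to show that $\sum_\ell\nabla_\ell S_n\stackrel d\to\sum_\ell\nabla_\ell S$.

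For bounded $f$, the variable $\langle f,S_n\rangle$ is a normalized sum of i.i.d.\ centered variables that are bounded uniformly in $n$. Its variance converges to that of $\langle f,S\rangle$, by \eqref{eq:varcont}. The Lindeberg theorem and the Cram\'er--Wold device give joint convergence for any finite collection of such $f$.

Each partial sum $\sum_{\ell\le\ell_0}\nabla_\ell$ is compact on $L^2(P)$. It is therefore an operator-norm limit of operators that depend on finitely many of these linear functionals. Since $\E\|S_n\|_2^2+\E\|S\|_2^2\lesssim1$, convergence in law holds for every partial sum. By \eqref{eq:Sbound}, the terms with $\ell>\ell_0$ have total expected norm $O(2^{-\ell_0(1+\alpha-\gamma)})$, uniformly in $n$. Letting $\ell_0\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Here $d\ge3$, $\gamma=d/2$, $r_m=m^{-1/d}$ and $\alpha\le\gamma'-1$. Lemma \ref{lem:LP} and Proposition \ref{prop:half}(i) give
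\[
\E\|\nabla u_m\|_*\lesssim L^3r_m\sum_\ell2^{-\ell\alpha}\{1\wedge(2^\ell r_m)^{\gamma'-1}\}\lesssim L^4r_m^{1+\alpha}.
\]
Summing along \eqref{eq:telescope} proves the upper bound.

For the remaining assertions, let $Q$ be the image of $P$ under $T_Q^0(x)=\lambda x$. In this paragraph and the next, constants may depend on $\lambda$. For the lower bound on the supremum, we take $\lambda=R/\max_{x\in\X}|x|$. The empirical Brenier map has at most $n$ values. The $P$-probability that $\lambda x$ lies within distance $\tau$ of one of them is at most $Cn\tau^d$. Thus $\|T^0_{\hat Q_n}-T_Q^0\|_1\gtrsim n^{-1/d}$ for every sample.

Fix a smooth field $G$ on $\R^d$, and let $W=T^0_{\hat Q_n}-T_Q^0-n^{-1/2}G$. Since $d\ge3$, there is a deterministic $n_0(G)$, with $n_0(0)=1$, such that for $n\ge n_0(G)$,
\[
\|W\|_1\gtrsim n^{-1/d},\qquad\|W\|_\infty+|DW|(\operatorname{int}\X)\lesssim1 .
\]
The constants here do not depend on $G$. Choose $r=cn^{-1/d}$ with $c$ small. By \eqref{eq:BV}, $\int_{\X_r}|\eta_r*W|\,dx\gtrsim n^{-1/d}$. With the convention $0/0=0$, the field
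\[
\varphi=\frac1\rho\ \eta_r*\Big(\mathbf 1_{\X_r}\frac{\eta_r*W}{|\eta_r*W|}\Big)
\]
belongs to $\cC_0^\alpha$ and has norm $O(r^{-\alpha})$. Moreover, $\int\varphi\cdot W\,dP=\int_{\X_r}|\eta_r*W|\,dx$. Hence $\|W\|_*\gtrsim n^{-(1+\alpha)/d}$. Taking $G=0$ proves the lower bound.

Since $(1+\alpha)/d\le1/2$, we have also found $c_1>0$, independent of $G$, such that
\[
\big\|\sqrt n\,(T^0_{\hat Q_n}-T_Q^0)-G\big\|_*\ge c_1\quad\text{for all }n\ge n_0(G)\text{ and every sample.}
\]
Smooth fields are dense in the closed subspace $\V$, which contains all these random variables. Any compact subset of $\V$ is covered by finitely many balls of radius $c_1/2$ with smooth centers. It thus has probability zero for all large $n$, which excludes tightness of any subsequence. \qed

\subsection{Proofs of Corollaries \ref{cor:eps} and \ref{cor:boot}}
The first assertion of Corollary \ref{cor:eps} is Theorem \ref{thm:main}(iii) with $Q_n=Q$. Changing the centering adds the deterministic vector $b_n=\sqrt n\,(T_Q^{\eps_n}-T_Q^0)$, so $b_n\to0$ is sufficient. Conversely, if both sequences converge in law to $\G_Q^0$, their tightness makes $(b_n)$ relatively compact. Any limit point $b$ satisfies $\G_Q^0+b\stackrel d=\G_Q^0$, and hence $b=0$.

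Theorem \ref{thm:main}(iii) also says that $\nu_n$ converges continuously to $\nu$ on the compact metrizable space $\Theta$. Therefore $\nu$ is uniformly continuous, and $\nu_n\to\nu$ uniformly. Since $\hat Q_n\to Q$ weakly almost surely,
\[
\sup_\eps\|\nu_n(\hat Q_n,\eps)-\nu_n(Q,\eps)\|_{\BL}\le2\sup_\Theta\|\nu_n-\nu\|_{\BL}+\sup_\eps\|\nu(\hat Q_n,\eps)-\nu(Q,\eps)\|_{\BL}\to0
\]
almost surely. This proves Corollary \ref{cor:boot}. \qed

\end{document}
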